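# THE THRESHOLD FOR THE MAXIMUM PRINCIPLE WITH POINT TARGETS FOR PARABOLIC EQUATIONS IN $L^1$ AND $L^\infty$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time optimal problem with a point target $\bar y$ for the parabolic system $y'=Ay+f(t,y)+u$, with $f$ of class $C^1$ in $y$ and Hölder continuous in $t$. The state space $E$ is $C(K)$ or $L^1(\Omega)$, and the controls lie in the unit ball of $L^\infty(\Omega)$ or of the space of measures. Pontryagin's maximum principle holds with a nonzero multiplier in $E^*$ whenever $\operatorname{dist}(A\bar y+f(T,\bar y),E)<1$. The constant 1 cannot be improved. For the Dirichlet heat equation in the supremum norm, in dimension at least two, the principle fails for a generic pair of an initial state and a target with $|\Delta\bar y|\le1$. The time needed to come within $\varepsilon$ of such a generic target differs from the optimal time by $O(1/\log(1/\varepsilon))$, and any prescribed better rate fails generically. In $L^1(0,\pi)$ the principle fails at distance 1 for a travelling delta.

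**1. Introduction.** In [FA1], Fattorini obtained the maximum principle for semilinear parabolic systems

$$y'(t)=Ay(t)+f(t,y(t),u(t)),\qquad y(0)=y^0,\qquad u(t)\in U, \tag{1.1}$$

in two settings. In the first, the state space is $E=C(K)$, where $K$ is the closure of a bounded $C^2$ domain $\Omega\subset\mathbf R^m$, and $f$ takes values in $X=L^\infty(\Omega)$. In the second, $E=L^1(\Omega)$ and $X$ is the space $\Sigma(K)$ of measures. For a time optimal control $\bar u$ with optimal time $T$, the principle asserts that there is a **multiplier** $z\in E^*$, $z\neq0$, with

$$\langle z(s),f(s,y(s),\bar u(s))\rangle=\max_{v\in U}\,\langle z(s),f(s,y(s),v)\rangle\quad\text{a.e.} \tag{1.2}$$

Here $z(s)$ solves the adjoint linearized equation with $z(T)=z$. (Our sign is opposite to that of [FA1].)

The theory of [FA1] covers the target condition $|y(T)-\bar y|\le\varepsilon$ for $\varepsilon>0$. It does not cover $\varepsilon=0$, and [FA1, §6] points out that the alternative treatment of that case rests on maximal regularity, which $C(K)$ lacks. We ask how far (1.2) extends to point targets. For a right side $f(t,y)+u$, with $U$ the unit ball of $X$, the relevant quantity is

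$$\operatorname{dist}_X\big(A\bar y+f(T,\bar y),\,E\big). \tag{1.3}$$

It can be positive only because $X$ is larger than $E$. We prove the following.

(A) If (1.3) is less than 1, and $f$ is $C^1$ in $y$ and Hölder continuous in $t$, then (1.2) holds with $z\in E^*$ (Theorem 2.1).

(B) For the Dirichlet heat equation in the supremum norm with $m\ge2$, (1.2) fails for a generic pair of an initial state and a steady state of an admissible control. For these targets (1.3) equals 1. Costates satisfying a weak terminal condition exist, with norm at most $Ce^{C/(T-s)}$, and the optimal times for tolerance $\varepsilon$ converge with error $O(1/\log(1/\varepsilon))$. Any prescribed bound of order $e^{o(1/(T-s))}$, respectively $o(1/\log(1/\varepsilon))$, fails generically. All this occurs even when $\Delta\bar y$ is continuous except at one point (Proposition 3.2 and Theorem 5.1).

(C) In $L^1(0,\pi)$, (1.2) fails for a time optimal travelling delta whose target has (1.3) equal to 1 (Theorem 6.1).

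Our main result is (B). The closest earlier work is as follows. The classical hypothesis for point targets is that the *norm* of $A\bar y+f$ be less than 1; see Barbu [BA]. For the target zero with pointwise control bounds see [KW], and for related conditions that give Lipschitz stability of the optimal time see [BP]. For linear systems and $\bar y\in D(A)$, Fattorini [FA4] obtains costates with integrable norm. Whether their final value lies in $E^*$ is the question of strong regularity studied in [FA5]. Optimal controls violating the maximum principle, for less regular targets, go back at least to [FA3].

We know of no earlier identification of the threshold (1.3), nor of a failure or a logarithmic lower bound for steady states with a control acting on all of $\Omega$. The upper bounds in (B) are routine consequences of the observability inequality of [AEWZ]. The new part is that they are sharp.

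**2. The maximum principle below the threshold.** Let $A$ be an elliptic operator with a boundary condition, as in [FA1, §3]. For the Dirichlet condition, $C(K)$ is replaced by $C_0(K)$ and $\Sigma(K)$ by its dual. In both settings $E$ is separable and $X$ is the dual of a subspace $E^\odot$ of $E^*$, namely $L^1(\Omega)$ or $C(K)$. The semigroup $S(t)$ is compact and analytic. For $t>0$ it maps $X$ into $E$, and $S(t)^*$ maps $E^*$ into $E^\odot$. Moving a multiple of $y$ from $Ay$ to $f$, we may assume that $S(t)$ decays exponentially. We write $A\bar y\in X$ when $\bar y\in A^{-1}X$, and $E_\alpha=D((-A)^\alpha)$.

Let $0\le\alpha<1$, $y^0\in E_\alpha$ and $f:[0,T]\times E_\alpha\times U\to X$. We assume:

(a) $f$ and its Fréchet derivative $\partial_yf$ are bounded for bounded $y$, and are weakly measurable along continuous trajectories and admissible controls, as in [FA1, §3].

(b) $\partial_yf$ is continuous in $y$, and $f$ is Hölder continuous in $t$, uniformly for $u\in U$ and bounded $y$.

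**Theorem 2.1** *Let $\bar u$ steer $y^0$ to $\bar y$ in the minimal time $T>0$, where $A\bar y\in X$. Assume (a), (b), and that there are $\rho>0$ and a compact set $Q\subset E$ with*

$$\sup_{v\in U}\langle p,A\bar y+f(T,\bar y,v)\rangle\ge\rho|p|-\max_{q\in Q}|\langle p,q\rangle|\qquad(p\in E^\odot). \tag{2.1}$$

*Then (1.2) holds with a nonzero $z\in E^*$.*

For $f(t,y)+u$ with $U$ the unit ball of $X$, (2.1) holds with $Q$ a single point as soon as (1.3) is less than 1. This gives (A).

We use three standard facts on variations ([FA1, §§3–4], [FA2]), which follow from Gronwall's inequality with kernel $t^{-\alpha}$. Let $d(u,v)=\operatorname{meas}\{t;\,u(t)\ne v(t)\}$.

(i) For $u$ in a small $d$-ball about $\bar u$, the trajectory exists and depends continuously on $u$ in $C(0,T;E_\alpha)$. On $[T/4,T]$ these trajectories are uniformly Hölder continuous in $E_\alpha$, with any exponent less than $1-\alpha$.

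(ii) The solution operator $S(t,s,u):X\to E$ of the linearized equation is continuous in $s<t$, and $|S(t,s,u)-S(t-s)|\le C(t-s)^{1-\alpha}$. It converges strongly to $S(T,s,\bar u)$ as $t\to T$ and $u\to\bar u$.

(iii) Replace $u$ by $v_j$ on the intervals $[s_j-a_jh,s_j]$, where $a_j\ge0$ and the $s_j<t$ are distinct points of a suitable set of full measure. The derivative of $y(t)$ at $h=0+$ is $\sum a_j\xi(t,s_j,u,v_j)$, where
$$\xi(t,s,u,v)=S(t,s,u)\{f(s,y(s),v)-f(s,y(s),u(s))\}.$$

*Proof of Theorem 2.1. Step 1: approximate multipliers.* Take $T_n\uparrow T$ with $3T/4<T_n<T$. We use the equivalent norm $\|y\|=\sup_{t\ge0}|S(t)y|$ and, for controls on $[0,T_n]$, the weighted metric
$$d_n(u,v)=\int_{\{u\ne v\}}(T_n-s)\,ds .$$
It is complete, since $d^2/2\le d_n\le Td$. Apply Ekeland's principle [E] to the positive function $\|y(T_n,u)-\bar y\|$ on a closed ball about $\bar u$. We obtain $\delta_n\to0$ and controls $u_n$, with $d_n(u_n,\bar u)\le\delta_n$, which minimize this function plus $\delta_nd_n(\cdot,u_n)$. Put $y_n=y(\cdot,u_n)$ and $w_n=y_n(T_n)-\bar y\neq0$.

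Let $Z_n$ be the weak* compact convex set of all $z$ with $\|z\|\le1$ and $\langle z,w_n\rangle=-\|w_n\|$. By (iii),
$$\min_{z\in Z_n}\sum_j a_j\{\langle z,\xi(T_n,s_j,u_n,v_j)\rangle-\delta_n(T_n-s_j)\}\le0 .$$
We restrict the $s_j$ to points of approximate continuity of $s\mapsto S(T_n,s,u_n)f(s,y_n(s),u_n(s))$. The inequality then extends by approximation to coinciding $s_j$. The minimax theorem and compactness give $z_n\in Z_n$ such that, for almost all $s$ and all $v\in U$,

$$\langle z_n,\xi(T_n,s,u_n,v)\rangle\le\delta_n(T_n-s). \tag{2.2}$$

We have $\|z_n\|=1$. Since $S(h)$ is a contraction for $\|\cdot\|$,

$$\langle z_n,S(h)w_n-w_n\rangle\ge0\qquad(h>0). \tag{2.3}$$

*Step 2: a uniform estimate.* Constants in this step do not depend on $n$. Put
$$p(t)=S(t)^*z_n,\qquad G(t)=A\bar y+f(T_n-t,y_n(T_n-t),u_n(T_n-t)),$$
$$\varphi(t)=\sup_{v\in U}\langle p(t),A\bar y+f(T_n,y_n(T_n),v)\rangle .$$
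By (b), (i), (ii) and (2.2), there is $\gamma\in(0,1/2)$ such that, for almost all $t<T/2$ and all $t'>0$,

$$\langle p(t),G(t)\rangle\ge\varphi(t)-Ct^{2\gamma},\qquad \langle p(t'),G(t)\rangle\le\varphi(t')+Ct^{2\gamma}. \tag{2.4}$$

Write $D_hp(t)=(p(t+h)-p(t))/h$, and let $0<h<\tau<T/2$. Inserting
$$w_n=S(\tau)(y_n(T_n-\tau)-\bar y)+\int_0^\tau S(t)G(t)\,dt$$
in (2.3), we get
$$0\le C|D_hp(\tau)|+\int_0^\tau\langle D_hp(t),G(t)\rangle\,dt .$$
We now replace the step $h$ by $\ell(t)=h+t^{1+\gamma}$. Since $|p''(t)|\le Ct^{-2}$, this changes the difference quotient by at most $Ct^{\gamma-1}$. Also $t^{2\gamma}/\ell(t)\le t^{\gamma-1}$. Hence (2.4) gives

$$0\le C|D_hp(\tau)|+C\tau^\gamma+\int_0^\tau\frac{\varphi(t+\ell(t))-\varphi(t)}{\ell(t)}\,dt. \tag{2.5}$$

As $\ell''$ is positive and decreasing, Taylor's formula shows that
$$0\le\frac1{\ell(t)}-\frac{1+\ell'(t)}{\ell(t+\ell(t))}\le\frac{\ell''(t)}2 .$$
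The function $\varphi$ is bounded. Changing variables, we see that the integral in (2.5) equals
$$\int_\tau^{\tau+\ell(\tau)}\frac{\varphi}{\ell}\,dt-\int_0^h\frac{\varphi}{\ell}\,dt+O(\tau^\gamma).$$
The first term is at most $C|p(\tau)|$. For large $n$, (2.1) and (i) give $\varphi(t)\ge\frac\rho2|p(t)|-\max_Q|\langle p(t),q\rangle|$. Moreover $p(t)\to z_n$ weak* as $t\to0$. Letting $h\to0$, we conclude that

$$\frac\rho2|z_n|\le\max_{q\in Q}|\langle z_n,q\rangle|+\frac C\tau|S(\tau/2)^*z_n|+C\tau^\gamma. \tag{2.6}$$

*Step 3: the limit.* Pass to a subsequence with $z_n\to z$ weak* and $\sum d(u_n,\bar u)<\infty$. If $z=0$, the first two terms on the right of (2.6) tend to zero by compactness, which is impossible for small $\tau$. So $z\ne0$. For almost every $s$ we have $u_n(s)=\bar u(s)$ for all large $n$. Then $\xi(T_n,s,u_n,v)\to\xi(T,s,\bar u,v)$ in $E$ for every $v$, and (2.2) yields (1.2). ∎

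**3. Steady states of the heat equation.** In Sections 3–5 the system is

$$y'=\Delta y+u,\qquad y=0\ \text{ on }\partial\Omega, \tag{3.1}$$

with $E=C_0(K)$ and $U$ the unit ball of $L^\infty(\Omega)$. For $b\in U$ let $\bar y_b=(-\Delta)^{-1}b$. This is the steady state of the control $u\equiv b$, so once reached it can be held. For $\varepsilon\ge0$, let $T_\varepsilon=T_\varepsilon(y^0,b)$ be the least time at which $|y(t)-\bar y_b|_\infty\le\varepsilon$ can be achieved. Final states depend continuously on the control in the weak* topology. Hence $T_\varepsilon$ is attained when finite, and $T_0$ is lower semicontinuous.

We count time backwards from the final time $T$, and put $v(t)=u(T-t)$ and $w=y^0-\bar y_b$. Then $v$ steers $y^0$ to $\bar y_b$ in time $T$ if and only if

$$S(T)w+\int_0^TS(t)(v(t)-b)\,dt=0. \tag{3.2}$$

A **costate** is a nonzero function $p:(0,\infty)\to L^1(\Omega)$ with $p(t+s)=S(s)p(t)$. No condition is imposed at $t=0$. A costate is real analytic in $(0,\infty)\times\Omega$, so its zero set is null, and $|p(t)|_1$ is positive and nonincreasing. A sequence of costates that is bounded in $L^1$ at each $t>0$ has a subsequence converging in $E$, locally uniformly in $t>0$. We call $p$ *integrable* if $\int_0^1|p(t)|_1dt<\infty$. Define

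$$h(t)=\int_\Omega(|p(t)|-b\,p(t))\,dx,\qquad g(T)=\langle p(T),w\rangle+\int_0^Th\,dt,\qquad D=\int_0^T\!\!\int_\Omega(|p|-vp)\,dx\,dt .$$

Both $h$ and $D$ are nonnegative. The maximum condition (1.2), with $z(s)=p(T-s)$, says that $D=0$, that is, $v=\operatorname{sign}p$. In that case we call $p$ a costate *of* $v$, and
$$\langle p(t),y(T-t)-\bar y_b\rangle=\langle p(T),w\rangle+\int_t^Th\,ds .$$
We call $p$ **proper** if this pairing stays bounded as $t\to0$, or equivalently if $\int_0^Th\,dt<\infty$.

If $v$ satisfies (3.2), every costate of $v$ with $|p(t)|_1=O(1/t)$ is proper. Indeed, $W(t)=y(T-t)-\bar y_b$ satisfies $S(t)W(t)=O(t)$ by (3.2). It also satisfies $(I-S(t))^2W(t)=O(t)$, because $|(I-S(t))^2S(s)|\le C\min(1,t^2/s^2)$. Hence $W(t)=O(t)$. This covers integrable costates, and costates whose final value is a measure or an element of $D(A)^*$.

**Lemma 3.1** *Let $v$ satisfy (3.2) and let $p$ be any costate with $g(T)<\infty$. Then $0\le D\le g(T)$, and $D=g(T)$ if $p$ is integrable. Moreover $\int_0^\sigma h\,dt\le g(T+\sigma)$ for $\sigma>0$.*

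*Proof.* Pairing (3.2) with $p(\sigma)$ gives
$$0\le\int_0^T\!\!\int_\Omega\big(|p(t+\sigma)|-v(t)p(t+\sigma)\big)\,dx\,dt=g(T+\sigma)-\int_0^\sigma h\,dt .$$
Let $\sigma\to0$. Use Fatou's lemma in general, and continuity of translations in the integrable case. ∎

The reachable values of $y(T)-\bar y_b$ form a compact convex subset of $E$. Its support function at a measure $z$ is $g(T)$, computed for $p=S(\cdot)^*z$. If $0<\varepsilon<|w|_\infty$, then $0<T_\varepsilon<\infty$, and at time $T_\varepsilon$ this set misses the open ball of radius $\varepsilon$. Hence there is a measure $z_\varepsilon\ne0$ whose costate $p_\varepsilon$ satisfies $g(T_\varepsilon)\le-\varepsilon|z_\varepsilon|$. In particular,

$$g(T_\varepsilon)\le0,\qquad \int_0^{T_\varepsilon}h\,dt+\varepsilon|z_\varepsilon|\le|w|_\infty|p_\varepsilon(T_\varepsilon)|_1 . \tag{3.3}$$

**Proposition 3.2** *Let $|b|<1$ on a set of positive measure. Then $T_0(\cdot,b)$ is finite and continuous on $E$, and*
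$$T_0-T_\varepsilon\le C/\log(1/\varepsilon)$$
*for small $\varepsilon$. If $y^0\ne\bar y_b$, the time optimal control has a proper costate with $|p(t)|_1\le Ce^{C/t}$.*

*Proof.* By [AEWZ, Theorems 1 and 3 and Remark 2], for every $e\subset\Omega$ of positive measure there is $C$ such that
$$|S(t)q|_2\le Ce^{C/t}\int_0^t\!\!\int_e|S(s)q|\,dx\,ds\qquad(q\in L^2(\Omega),\ 0<t\le1).$$
Choose $e$ on which $|b|$ is bounded away from 1, and apply this on $(t/2,t)$. Every costate then satisfies

$$|p(t)|_1\le Ce^{C/t}\int_0^th\,ds\qquad(0<t\le1). \tag{3.4}$$

If $|w|_\infty\le C^{-1}e^{-C/t}$, it follows that $g(t)\ge0$ for every measure $z$, so $\bar y_b$ is reachable at time $t$. Thus any state within $\varepsilon$ of $\bar y_b$ can be steered to it in time $C/\log(1/\varepsilon)$. Since $S(t)$ is a contraction, this proves the assertions about $T_0$.

Normalize $|p_\varepsilon(T_\varepsilon)|_1=1$. By (3.3) and (3.4), a subsequence converges as $\varepsilon\to0$ to a costate with $|p(T_0)|_1=1$, $g(T_0)\le0$ and $|p(t)|_1\le Ce^{C/t}$. Lemma 3.1 gives $D=0$. ∎

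If $\theta=|b|_\infty<1$, then $h(t)\ge(1-\theta)|p(t)|_1$, and the same argument gives the classical bound $T_0-T_\varepsilon\le\varepsilon/(1-\theta)$. For such $b$ and $y^0\ne\bar y_b$, let $Z(y^0,b)$ be the set of measures whose costates satisfy $|p(T_0)|_1=1$ and $g(T_0)=0$.

**Lemma 3.3** *Let $\theta=|b|_\infty<1$ and $y^0\neq\bar y_b$.*

*(1) If $v$ satisfies (3.2) and $p$ is an integrable costate of $v$, then $T=T_0$ and $p$ is a positive multiple of $S(\cdot)^*z$ for some $z\in Z(y^0,b)$. In particular, $Z(y^0,b)$ is nonempty.*

*(2) If $y_j\to y^0$ and $z_j\in Z(y_j,b)$, then a subsequence of $\{z_j\}$ converges weak\* to an element of $Z(y^0,b)$.*

*(3) $Z(y,b)$ is a single point for a dense set of $y\in E$.*

*Proof.* (1) Lemma 3.1 gives $g(T)=0$. If $T_0<T$, the optimal control followed by $b$ would satisfy (3.2) with $D>0$, contradicting that lemma. So $T=T_0$. Normalize $|p(T)|_1=1$. Then $(1-\theta)\frac T2|p(T/2)|_1\le\int_0^Th\,dt\le|w|_\infty$, and
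$$(1-\theta)\sigma|p(\sigma)|_1\le\int_0^\sigma h\,dt\le g(T+\sigma)-g(T)\le\sigma\Big(2+\frac CT|p(T/2)|_1|w|_\infty\Big).$$
Thus $p(\sigma)$ is bounded in $L^1$, and $p=S(\cdot)^*z$ for a weak* limit point $z$. Proposition 3.2 supplies a proper costate, which is integrable since $\theta<1$.

(2) The bound just obtained is locally uniform in $y^0$, and $T_0$ is continuous. So $\{z_j\}$ is bounded, and the two conditions defining $Z$ pass to the limit.

(3) Let $T=T_0(y^0,b)$. The set $\{y;\,T_0(y,b)\le T\}$ is closed and convex with nonempty interior, and $T_0=T$ on its boundary. If $T_0(y,b)=T$ and $z\in Z(y,b)$, then by Lemma 3.1 the functional $S(T)^*z$ attains its minimum over this set at $y$. In particular, $y^0$ is a boundary point. By Mazur's theorem [M], a closed convex body in a separable Banach space has a unique supporting hyperplane at a dense set of boundary points. Since $S(T)^*$ is injective, $Z$ is a single point at each of them. ∎

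**4. Construction of oscillating targets.** Let $m\ge2$. We shall insert in $b$ a small pattern of $2k$ sectors with values $\pm1$. Every control that reaches the new target must nearly copy this pattern during a time of order $1/k$, and a costate of moderate size cannot oscillate so fast. This gives a contradiction provided that the multiplier has mass where the pattern is placed. We arrange that first.

**Lemma 4.1** *Let $(y^0,b)\in E\times U$, let $B$ be a ball with closure in $\Omega$, and let $0<\eta<1$. There are a pair $(y^1,b^1)$ with $y^1\ne\bar y_{b^1}$, an open set $O\subset B$ and a function $c\in E$ such that*
$$|y^1-y^0|_\infty<\eta,\quad|c|_\infty<\eta,\quad|b^1|_\infty<1,\quad b^1=(1-\eta)b+c\ \text{ outside }B,\quad b^1=0\ \text{ in }O,$$
*and $Z(y^1,b^1)$ consists of one measure, whose support meets $O$.*

*Proof.* Take a nonnegative $\psi_1\in C_c^\infty(B)$ with $\min\Delta\psi_1<-2$. Finite sums of Dirichlet eigenfunctions are dense in $E$, so there is such a sum $\phi$ with $\Delta\psi_1\le\phi\le\Delta\psi_1+1$ in $B$. Let $\psi$ minimize $\int(\frac12|\nabla\psi|^2+\phi\psi)\,dx$ among nonnegative functions in $H^1_0(B)$. By the standard theory of the obstacle problem [KS, Chapters II and IV], $\psi\in W^{2,q}(B)$ for all $q<\infty$,
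$$\Delta\psi=\phi\,1_O\quad\text{with } O=\{\psi>0\},$$
and $\psi$ lies below the supersolution $\psi_1$. Thus $\psi$ has compact support in $B$, and we extend it by zero. It is not identically zero, since $\phi$ is negative somewhere.

Let $b'=(1-\eta)b\,1_{\Omega\setminus O}$. Choose $y'\ne\bar y_{b'}$ close to $y^0$, and put $T'=T_0(y',b')$. Let $\xi$ be the finite sum of eigenfunctions with $-\Delta S(T')\xi=\phi$. For small $s>0$ put
$$y''=y'+s\xi,\qquad b''=b'+s\phi\,1_{\Omega\setminus O},\qquad T''=T_0(y'',b'').$$
Applying $-\Delta$ to both sides verifies that

$$\bar y_{b''}=\bar y_{b'}+sS(T')\xi+s\psi. \tag{4.1}$$

Suppose that $Z(y',b')$ and $Z(y'',b'')$ each contain a measure vanishing on $O$. Such a measure $z$ annihilates $\psi$. Also, $\operatorname{sign}S(\cdot)^*z$ is the only control that maximizes the pairing of $z$ with the final state, and it leads to the target. Therefore $\bar y_{b'}+s\psi$ cannot be reached from $y'$ at time $T'$, and $\bar y_{b''}-s\psi$ cannot be reached from $y''$ at time $T''$.

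If $T''\le T'$, some control steers $y''$ to $\bar y_{b''}$ at time $T'$. By (4.1), the same control steers $y'$ to $\bar y_{b'}+s\psi$, a contradiction.

If $T''>T'$, the optimal control for $(y',b')$ steers $y''$ to $\bar y_{b''}-s\psi$ at time $T'$. This is the steady state of $b'+s\phi\in U$, so it can be held until $T''$, again a contradiction.

Thus, for one of the two pairs, no element of $Z$ vanishes on $O$. By Lemma 3.3(2) this persists under small changes of the initial state, and Lemma 3.3(3) completes the proof. ∎

For the rest of this section fix $y^1$, $b^1$, $O$ and the measure $z$ of Lemma 4.1, and let $T^*=T_0(y^1,b^1)$. Take $x^*\in O\cap\operatorname{supp}z$ and $r>0$ with $B(x^*,3r)\subset O$. Place the origin so that $x^*=(r/2,0,\dots,0)$, and write $x_1+ix_2=\varrho e^{i\vartheta}$. A set is called *invariant* if it is invariant under rotations in $\vartheta$. Put

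$$b_k=b^1+1_{B(0,2r)}\operatorname{sign}\cos k\vartheta,\qquad t_k=\frac{r^2}{8k}. \tag{4.2}$$

Then $b_k\in U$, $b_k\to b^1$ weak*, and $\bar y_{b_k}\to\bar y_{b^1}$ in $E$.

**Lemma 4.2** *There are an invariant open set $H$, with $x^*\in H\subset B(0,r)$, and a number $\kappa>0$ with the following property. If $v$ steers $y^1$ to $\bar y_{b_k}$ in a time $T\in[T^*/2,N]$, then*
$$\iint_{R_k}|v-b_k|\,dx\,dt\le C_Ne^{-k/8},\qquad R_k=[t_k,(1+\kappa)t_k]\times H,$$
*for all large $k$.*

*Proof.* Let
$$\zeta_k(t,x)=t^{-m/2}M(t/t_k,x)^k\cos k\vartheta,\qquad M(\lambda,x)=\frac{2\varrho}{r\lambda}\exp\Big(-\frac{2|x|^2}{r^2\lambda}\Big).$$
This is a constant multiple of $\operatorname{Re}(\partial_1+i\partial_2)^k$ applied to the Gauss kernel, so it solves the heat equation for $t>0$. Since $M(1,x^*)=e^{-1/2}$, we can choose $H$ and $\kappa$ with $M\ge e^{-2/3}$ on $[1,1+\kappa]\times H$.

For $r\le|x|\le2r$ and $\lambda=t/t_k$, put $s=2|x|^2/(r^2\lambda)$. Then $2|x|/(r\lambda)\le s$ and $1/t\le Cks$. As $se^{-s}\le e^{-1}$, in this region
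$$|\zeta_k|+|\nabla\zeta_k|\le Ck^C(1+s)^C(se^{-s})^k\le Ck^Ce^{-k}\qquad(t>0).$$
For $t\ge T^*/2$ and $|x|\le2r$ we have $|\zeta_k|\le(C/k)^k$.

The function $W(t)=y(T-t)-\bar y_{b_k}$ is bounded uniformly in $k$, vanishes at $t=0$, and satisfies $\partial_tW+\Delta W=b_k-v$. Take a nonnegative $\chi\in C_c^\infty(B(0,2r))$ equal to 1 on $B(0,r)$, and test the equation with $Y=\chi\,\zeta_k(\cdot+\sigma)$, $\sigma>0$. This gives
$$\int_0^T\!\!\int_\Omega(b_k-v)Y=\int_\Omega W(T)Y(T)-\int_0^T\!\!\int_\Omega W(\partial_t-\Delta)Y\le C_Nk^Ce^{-k}.$$
On the support of $\chi$ we have $b_k=\operatorname{sign}\zeta_k$, so the integrand on the left equals $|b_k-v||Y|$. Restricting to $R_k$ and letting $\sigma\to0$, we obtain
$$\iint_{R_k}|v-b_k|\,|\cos k\vartheta|\,dx\,dt\le C_Ne^{-k/4}.$$
The part of $H$ where $|\cos k\vartheta|<e^{-k/8}$ has measure $O(e^{-k/8})$, and the lemma follows. ∎

**Lemma 4.3** *There are $C,c>0$ such that, for every costate $p$, every $t\ge t_k$ and every invariant measurable set $e\subset B(0,2r)$,*
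$$\Big|\int_eb_k\,p(t)\,dx\Big|\le Ce^{-ck}|p(t_k/2)|_1 .$$

*Proof.* We use the usual harmonic extension, as in [AEWZ]. The function $q=p(t-t_k/4)$ satisfies $|q|_2\le Ck^{m/4}|p(t_k/2)|_1$. Expand $q=\sum q_je_j$ in eigenfunctions of $-\Delta$ with eigenvalues $\lambda_j$. Then
$$F(x,s)=\sum q_je^{-\lambda_jt_k/4}\cosh(\sqrt{\lambda_j}\,s)\,e_j(x)$$
is harmonic in $\Omega\times\mathbf R$, with $F(\cdot,0)=p(t)$ and $|F(\cdot,s)|_2\le e^{s^2/t_k}|q|_2$.

Let $0<a<1/2$. Interior estimates on balls of radius $ar$ give
$$|\partial^\beta p(t,x)|\le C_a\,|\beta|!\,(C_m/ar)^{|\beta|}\,e^{8a^2k}|q|_2\qquad(|x|<2r).$$
Hence, on each invariant circle in $B(0,2r)$, $p(t)$ extends holomorphically in $\vartheta$ to $|\operatorname{Im}\vartheta|\le c_ma$, with bound $C_ae^{8a^2k}|q|_2$. Here $c_m>0$ depends only on $m$. The Fourier series of $\operatorname{sign}\cos k\vartheta$ contains only frequencies of modulus at least $k$. So the integral is at most $C_ae^{(8a^2-c_ma)k}|q|_2$ in modulus. Choose $a<c_m/8$. ∎

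Fix $\delta=\frac13\min(c,\frac18)$. We write $h_k,g_k,D_k$ for the quantities of Section 3 formed with $y^1$, $b_k$, $p_k$ and $v_k$.

**Lemma 4.4** *Let $N$ be fixed. Suppose that, along a sequence $k\to\infty$, the control $v_k$ steers $y^1$ to $\bar y_{b_k}$ in a time $\tau_k\le N$, and that $p_k$ is a costate with*

$$|p_k(T^*/2)|_1\ge1,\qquad\int_0^{\tau_k}h_k\,dt\le N,\qquad|p_k(t_k/2)|_1\le Ne^{\delta k}. \tag{4.3}$$

*Then $\liminf kD_k>0$.*

*Proof.* Suppose that $kD_k\to0$ along a subsequence. We may assume that $\tau_k\to T$ and $v_k\to v$ weak*. Then $v$ steers $y^1$ to $\bar y_{b^1}$ in time $T$, so $T\ge T^*$. By Lemma 4.3,
$$h_k(t)\ge(1-|b^1|_\infty)|p_k(t)|_1-Ce^{-\delta k}\qquad(t\ge t_k),$$
and therefore

$$\int_{t_k}^{\tau_k}|p_k(t)|_1\,dt\le C. \tag{4.4}$$

By monotonicity, $|p_k(t)|_1$ is bounded for each $t>0$. A subsequence thus converges to a costate $p$, which is nonzero by (4.3) and integrable by (4.4). Since $D_k\to0$, it is a costate of $v$. By Lemma 3.3(1), $p=\mu S(\cdot)^*z$ with $\mu>0$.

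Choose $\chi\in C_c^\infty(H)$ with $|\chi|\le1$ and $\langle z,\chi\rangle>0$, and put $a_k(t)=\langle p_k(t),\chi\rangle$. We have $a_k^{(j)}=\langle p_k,\Delta^j\chi\rangle$, so (4.4) bounds $a_k'$ and $a_k''$ in $L^1(t_k,\tau_k)$. Hence the $a_k$ are uniformly Lipschitz on these intervals. They converge at each $t\in(0,T)$ to $\mu\langle z,S(t)\chi\rangle$, which tends to $\mu\langle z,\chi\rangle>0$ as $t\to0$. Consequently there is $c_1>0$ such that, for large $k$,
$$\int_H|p_k(t)|\,dx\ge a_k(t)\ge c_1\qquad(t_k\le t\le(1+\kappa)t_k).$$
On $R_k$ we have $|p_k|\le Ck^{m/2}e^{\delta k}$. Lemmas 4.2 and 4.3 now give
$$D_k\ge\iint_{R_k}|p_k|-\Big|\iint_{R_k}b_kp_k\Big|-\iint_{R_k}|v_k-b_k||p_k|\ge c_1\kappa t_k-Ce^{-\delta k}.$$
Since $t_k=r^2/8k$, this contradicts $kD_k\to0$. ∎

**5. Failure of the maximum principle at the threshold.** Let $\mathcal U$ be either of the following completely metrizable spaces:

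- the ball $U$, with the metric of $L^1(\Omega)$;
- for a fixed $x_0\in\Omega$, the set of $b\in U$ that are continuous on $K\setminus\{x_0\}$ and vanish on $\partial\Omega$, with uniform convergence on compact subsets of $K\setminus\{x_0\}$.

**Theorem 5.1** *Consider (3.1) in a bounded $C^2$ domain of dimension $m\ge2$. Let $\omega$ and $\Phi$ be positive functions with*
$$\omega(\varepsilon)\log(1/\varepsilon)\to0\quad(\varepsilon\to0),\qquad t\log\Phi(t)\to0\quad(t\to0).$$
*There is a residual set of pairs $(y^0,b)\in E\times\mathcal U$ for which $|b|<1$ a.e., $0<T_0<\infty$, and the following hold.*

*(1) The time optimal control has no multiplier in $E^*$, and no integrable costate.*

*(2) Every proper costate of a control steering $y^0$ to $\bar y_b$ satisfies*
$$\limsup_{t\to0}\,|p(t)|_1/\Phi(t)=\infty .$$

*(3) $\displaystyle\limsup_{\varepsilon\to0}\,(T_0-T_\varepsilon)/\omega(\varepsilon)=\infty$.*

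Proposition 3.2 applies to these pairs, so both of its bounds are sharp.

*Proof.* We may assume $\Phi(t)\ge1/t$. Then (2) implies (1). For $N=1,2,\dots$ we define two subsets of $E\times U$.

Let $F_N$ consist of the pairs with $T_0\le N$ and $T_0\le T_\varepsilon+N\omega(\varepsilon)$ for $0<\varepsilon<1/N$.

Let $G_N$ consist of the pairs for which some control satisfies (3.2) with $1/N\le T\le N$ and has a costate with
$$|p(T)|_1=1,\qquad\int_0^Th\,dt\le N,\qquad|p(t)|_1\le N\Phi(t)\quad(0<t\le1/N).$$

A pair with $0<T_0<\infty$ that lies in none of these sets satisfies (2) and (3).

*The sets are closed* when $U$ has the $L^1$ metric. For $G_N$ this follows from compactness of controls and costates and from Fatou's lemma. For $F_N$, recall that $T_0$ is lower semicontinuous. For $\varepsilon>0$, $T_\varepsilon$ is upper semicontinuous: since $|S(t)|<1$ for $t>0$, applying $b$ for an arbitrarily short time after $T_\varepsilon$ brings the state strictly inside the target ball. Hence $F_N$ is closed. Convergence in either space $\mathcal U$ implies convergence in $L^1$, so both sets have closed intersection with $E\times\mathcal U$.

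*The sets have empty interior.* Given $(y^0,b)$, apply Lemma 4.1 with $\eta$ and $B$ small, and define $b_k$ by (4.2). We claim that $(y^1,b_k)\notin F_N\cup G_N$ for large $k$.

Suppose that $(y^1,b_k)\in G_N$ for infinitely many $k$. By compactness, the corresponding times have lower limit at least $T^*$, so $|p_k(T^*/2)|_1\ge1$ for large $k$. Also $\log\Phi(t_k/2)=o(k)$. Thus (4.3) holds while $D_k=0$, contradicting Lemma 4.4.

Suppose that $(y^1,b_k)\in F_N$ for infinitely many $k$. Put
$$\varepsilon_k=e^{-\delta k},\qquad\tau_k=T_0(y^1,b_k),\qquad\tau_k'=T_{\varepsilon_k}(y^1,b_k).$$
Then $0\le\tau_k-\tau_k'\le N\omega(\varepsilon_k)=o(1/k)$, and $\tau'_k\ge3T^*/4$ for large $k$. Let $v_k$ be the time optimal control for the point target. Let $p_k=S(\cdot)^*z_k$ be the costate in (3.3) for tolerance $\varepsilon_k$, normalized by $|p_k(T^*/2)|_1=1$. Then
$$g_k(\tau_k')\le0,\qquad\int_0^{\tau_k'}h_k\,dt\le C,\qquad|z_k|\le Ce^{\delta k}.$$
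For $t\ge3T^*/4$, both $h_k(t)$ and $g_k'(t)$ are uniformly bounded. So (4.3) holds with a larger $N$, and Lemma 3.1 gives
$$D_k\le g_k(\tau_k)\le C(\tau_k-\tau_k')=o(1/k).$$
This contradicts Lemma 4.4 and proves the claim.

We have $|b_k-b|\le2\eta$ outside $B$ and $|b_k-b|\le2$ in $B$. This settles the first choice of $\mathcal U$. For the second, take $B$ centered at $x_0$. Outside $B$, $b_k$ is continuous and vanishes on $\partial\Omega$. An arbitrarily small $L^1$ modification inside $B$ turns it into an element of $\mathcal U$, and the pair stays outside the closed set $F_N\cup G_N$.

Finally, the set where $y^0=\bar y_b$ is closed and nowhere dense. So is each set $\{b;\,\operatorname{meas}\{|b|=1\}\ge1/N\}$, as one sees by taking a.e. convergent subsequences and by replacing $b$ with $(1-\eta)b$. Outside all these sets, $|b|<1$ a.e. and $0<T_0<\infty$ by Proposition 3.2. ∎

**6. The travelling delta.** We turn to $E=L^1(0,\pi)$, with $A=d^2/dx^2$ under Dirichlet conditions, $f=u$, and $U$ the unit ball of the space of measures. Here (1.3) is the mass of the singular part of $\bar y''$.

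**Theorem 6.1** *There is a target with $\bar y''+\delta_a\in L^1(0,\pi)$, $a=\pi/4$, such that the time optimal control from $y^0=0$ has the form $\delta_{x(T-s)}$ and does not satisfy (1.2) for any nonzero $z\in L^\infty(0,\pi)$.*

*Proof. Step 1: a curve of critical points.* For small $\eta>0$ let
$$p(t,x)=e^{-t}\sin x+\eta\,(S(t)\delta_a)(x).$$
Write $x=a+\lambda\sqrt t$. The method of images gives
$$t\,p_x=tR(t,x)-\frac{\eta}{4\sqrt\pi}\,\lambda e^{-\lambda^2/4},$$
where $R$ is smooth up to $t=0$ near $x=a$, uniformly in $\eta$, and $R(0,a)=\cos a>0$. For $0\le\lambda\le2$, the $t$-derivative of $tR(t,a+\lambda\sqrt t)$ is $\cos a+O(\sqrt t)$. So the solutions of $p_x=0$ with $0<\lambda<2$ and small $t$ form an analytic curve $t=t(\lambda)$. As $\eta\to0$, $t(\lambda)/\eta$ converges uniformly to a positive multiple of $\lambda e^{-\lambda^2/4}$.

Fix $\eta$ so small that $t(\lambda)$ has an interior maximum, and let $(t_0,x_0)$ be the corresponding point. There the gradient of $p_x$ is nonzero and normal to the curve. Thus $p_{xx}=0$ and $p_{xxx}=p_{xt}\ne0$, and near this point the curve is

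$$t-t_0=-\tfrac12(x-x_0)^2+O(|x-x_0|^3). \tag{6.1}$$

*Step 2: the control.* For $0<t\le T$ with $T$ small, the positive function $p(t,\cdot)$ attains its maximum in $|\lambda|<1$. It is strictly concave there, and $p_x(t,a)>0$. So the maximum point $x(t)$ is unique, lies on our curve, and satisfies $x(t)-a=O(t^{3/2})$. Put $\bar y=\int_0^TS(t)\delta_{x(t)}dt$. Then
$$\bar y''=-\delta_a+S(T)\delta_a+\int_0^TAS(t)(\delta_{x(t)}-\delta_a)\,dt,$$
and the integrand has $L^1$ norm at most $Ct^{-3/2}|x(t)-a|\le C$.

Let $v$ be any admissible control with $\int_0^TS(t)v(t)dt=\bar y$. The function $|p(t)|_\infty=O(t^{-1/2})$ is integrable. Pairing with $p(\sigma)$ and letting $\sigma\to0$ gives $\int_0^T\langle p,v\rangle dt=\int_0^T|p|_\infty dt$, so $v(t)=\delta_{x(t)}$ a.e. A faster control, preceded by the zero control, would contradict this uniqueness. Hence $T$ is the optimal time.

*Step 3: the path determines the costate.* Suppose that $q(t)=S(t)z$, with $z\in L^\infty$, satisfies the maximum condition. Then $q_x(t,x(t))=0$ for $0<t<T$. By analyticity, $q_x$ vanishes on the whole curve. Choose $c$ so that $V=q_x-cp_x$ has $V_t(t_0,x_0)=0$.

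If $V\not\equiv0$, the terms of lowest parabolic degree in its Taylor series at $(t_0,x_0)$ form a nonzero multiple of $P_n(t-t_0,x-x_0)$, where
$$P_n(t,x)=\sum_j\frac{n!}{j!\,(n-2j)!}\,t^jx^{n-2j}$$
is the heat polynomial. The choice of $c$ excludes $n=2$. By (6.1),
$$0=P_n(-\tfrac12,1)=\sum_j(-1)^j\binom n{2j}(2j-1)!!\,.$$
For $n=0,1$ the sum equals 1. For $n\ge3$, take an odd prime $\ell$ dividing $n(n-1)$. For $j\ge1$, $\ell$ divides $\binom n{2j}$ if $2j<\ell$, and divides $(2j-1)!!$ if $2j>\ell$. So the sum is congruent to 1 modulo $\ell$, a contradiction. (This nonvanishing is also a special case of Schur's irreducibility theorems for Hermite polynomials.)

Therefore $V\equiv0$, and the boundary condition gives $q=cp$. Since $q$ is bounded and $p$ is not, $c=0$ and $z=0$. ∎

**7. Final remarks.** For the pairs of Theorem 5.1, the separating multipliers $z_\varepsilon$ of the ball targets, normalized to have mass one, tend weak* to zero as $\varepsilon\to0$. Indeed, a nonzero limit point would satisfy $g(T_0)\le0$, and would be a multiplier for the point target by Lemma 3.1. Multiplying the target by any $\theta\in(0,1)$ restores both a measure multiplier and the linear bound $T_0-T_\varepsilon\le\varepsilon/(1-\theta)$.

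The threshold is sharp as a condition on (1.3); an individual target at or above it may still have a multiplier. We have proved sharpness in $C_0(K)$ for $m\ge2$ and in $L^1(\Omega)$ for $m=1$, and have not treated the remaining dimensions. Theorem 5.1(2) makes no assertion about costates that are not proper.
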